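\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\U}{\mathcal U}
\newcommand{\En}{\mathcal E}
\newcommand{\cR}{c_{\mathrm{reg}}}

\begin{document}

\title{Zero-Noise Limit of Schr\"odinger Bridges for Control-Affine Systems with Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the zero-noise limit of the Schr\"odinger bridge problem for a nonlinear control-affine system with drift. In this setting the minimum-energy cost can be infinite or discontinuous, and Varadhan's formula can fail on the whole support of the optimal coupling. We prove that the bridge nevertheless recovers optimal transport. Under the parabolic H\"ormander condition, and for any two marginals of finite entropy, either no bridge exists at any noise level, or one exists at every level and its cost converges to the deterministic optimal cost. In the second case, paths and controls converge along subsequences to a deterministic minimizer, the controls strongly in $L^2$. No controllability, heat kernel bound or tail condition is assumed. For compactly supported marginals joined by submersive controls, the initial law may be singular. We also prove that the minimum energy equals the regular action of Ben Arous and L\'eandre almost everywhere. Examples show that both alternatives occur, and that without H\"ormander's condition the bridges can exist while their cost stays away from the optimal one.
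\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A vehicle driven by forces or torques keeps moving when the control is switched off, so its dynamics contain a drift. We ask whether the Schr\"odinger bridge of such a system computes, as the noise vanishes, the least-energy way of steering one distribution to another. The data are two probability measures $\mu_0,\mu_f$ on $\R^d$ and the system
\begin{equation}\label{eq:ode}
\dot x_t=g_0(x_t)+\sum_{i=1}^m u_i(t)g_i(x_t),\qquad u\in\U:=L^2([0,1];\R^m).
\end{equation}
We write $\Phi^u_t$ for its flow and $\En(u):=\frac12\int_0^1|u|^2dt$ for the energy. The deterministic problem, studied in~\cite{AL09,ELLO}, is
\begin{equation}\label{eq:OT}
V_0:=\inf_{\gamma\in\Pi(\mu_0,\mu_f)}\int c\,d\gamma,\qquad c(x,y):=\inf\{\En(u):\Phi_1^u(x)=y\},
\end{equation}
where $\Pi(\mu_0,\mu_f)$ is the set of couplings and $\inf\emptyset=\infty$. Adding noise in the control channels gives the Stratonovich equation
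\begin{equation}\label{eq:sde}
dX_t=g_0(X_t)\,dt+\sum_{i=1}^m g_i(X_t)\bigl(U_i(t)\,dt+\sqrt\epsilon\circ dW^i_t\bigr).
\end{equation}
Let $\mathrm R^{\epsilon,\mu_0}$ be its law on $\Omega:=C([0,1];\R^d)$ when $U=0$ and $X_0\sim\mu_0$, and let $p_\epsilon(x,y)$ be the transition density at time one. The Schr\"odinger bridge problem is
\begin{equation}\label{eq:SB}
V_\epsilon:=\inf\bigl\{\epsilon\KL(\mathrm P\|\mathrm R^{\epsilon,\mu_0}):\ X_0\sim\mu_0\text{ and }X_1\sim\mu_f\text{ under }\mathrm P\bigr\}.
\end{equation}

The convergence $V_\epsilon\to V_0$ was proved by Mikami~\cite{Mik} for Brownian motion, and the limit was studied by Chen, Georgiou and Pavon~\cite{CGP17} for controllable linear systems. Adu, Elamvazhuthi and Gharesifard~\cite{AEG} proved it for bracket-generating systems with $g_0=0$, for marginals with compact support or, given two-sided heat kernel bounds, with Gaussian tails. In all these cases Varadhan's formula holds: $-\epsilon\log p_\epsilon$ converges locally uniformly to $c$, which is continuous. L\'eonard's $\Gamma$-convergence theorem~\cite{Leo} allows lower semicontinuous costs, but it lets the final marginal vary with $\epsilon$.

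The drift is excluded in~\cite{AEG} because positivity of $p_\epsilon$ depends on a submersion condition, which is then stronger than controllability. Call $u$ \emph{submersive at $x$} if the differential of $v\mapsto\Phi_1^v(x)$ at $u$ is onto, and define the regular action
\begin{equation}\label{eq:creg}
\cR(x,y):=\inf\{\En(u):\Phi_1^u(x)=y,\ u\text{ submersive at }x\}\ \ge\ c(x,y).
\end{equation}
Ben Arous and L\'eandre~\cite{BAL} showed that the limit points of $-\epsilon\log p_\epsilon$ lie between $c$ and $\cR$, and that Varadhan's formula can fail; see also~\cite{DF}. Agrachev and Lee~\cite{AL10} showed that $c$ can be discontinuous even when $g_1,\dots,g_m$ are bracket generating. For a discontinuous cost, entropic regularization can have the wrong limit. For instance, with the cost $\mathbf 1_{\{x\ne y\}}$ and equal atomless marginals, the regularized value is always $1$ and the optimal value is $0$.

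Our main result, Theorem~\ref{thm:main}, says that this does not happen for~\eqref{eq:SB}. Under the parabolic H\"ormander condition and a growth condition, and for marginals of finite entropy,
\[
\text{either}\quad V_\epsilon=\infty\ \text{ for all }\epsilon>0,\qquad\text{or}\quad\lim_{\epsilon\downarrow0}V_\epsilon=V_0<\infty.
\]
Thus the existence of a bridge at a single noise level is necessary and sufficient for convergence to a finite limit, and that limit is $V_0$. The optimal paths and controls then converge along subsequences. The case $g_0=0$ contains both regimes of the convergence theorem in~\cite{AEG}. A second result, Theorem~\ref{thm:ae}, gives $c(x,\cdot)=\cR(x,\cdot)$ almost everywhere, for every $x$. Hence the two bounds of~\cite{BAL} coincide almost everywhere. We obtain no rate of convergence, and we do not identify the limit when the deterministic minimizer is not unique.

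The proof works on the dual problem and has three steps. First, we compare two noise levels by Davies' method of exponential weights~\cite{Dav}. This gives uniform integrability of the dual potentials, and it is a dual counterpart of the Fisher information form of the bridge problem~\cite{CGP16}. Second, we compress the range of the potentials until they are uniformly bounded. This refines the truncation of potentials used in Kantorovich duality~\cite{BS}. Third, we construct diffeomorphisms close to the identity that move the endpoints of all trajectories at once to endpoints of submersive ones. For this we lift to a free nilpotent group, a device that goes back to~\cite{RS,Sus}.

Section~\ref{sec:SB} states the assumptions and sets up the bridge problem. Section~\ref{sec:sub} compares $c$ with $\cR$, and Section~\ref{sec:dual} estimates the dual potentials. Section~\ref{sec:limit} proves the convergence theorem. Section~\ref{sec:ex} contains the examples.

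\section{Schr\"odinger Bridge Formulation}\label{sec:SB}

We work under the following assumptions. Vector fields are viewed as first-order differential operators.

\begin{assumption}\label{ass:marg}
The measure $\mu_f$ has a density $\rho_f$ with $\rho_f\log\rho_f\in L^1(\R^d)$, and one of the following holds:
\begin{enumerate}
\item\label{it:ent} $\mu_0$ has a density $\rho_0$ with $\rho_0\log\rho_0\in L^1(\R^d)$;
\item\label{it:cpt} the supports $K_0,K_f$ of $\mu_0,\mu_f$ are compact, and $\cR<\infty$ on $K_0\times K_f$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:growth}
The fields $g_0,\dots,g_m$ are smooth and have bounded divergence. There is a smooth function $\Theta\ge1$, tending to infinity at infinity, such that
\[
|g_0\Theta|+\sum_{i=1}^m\bigl(|g_i\Theta|+|g_i^2\Theta|\bigr)\le C\,\Theta .
\]
\end{assumption}

\begin{assumption}\label{ass:horm}
At every point, $\R^d$ is spanned by the brackets
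\[
g_{[I]}:=[g_{j_1},[g_{j_2},\dots,[g_{j_k},g_i]\dots]],\qquad I=(j_1,\dots,j_k,i),
\]
where $k\ge0$, $0\le j_l\le m$ and $1\le i\le m$.
\end{assumption}

Assumption~\ref{ass:growth} holds with $\Theta=1+|x|^2$ when the fields have bounded first derivatives. It also covers Euler's equations for a rigid body under torque control, with $\Theta$ equal to one plus the kinetic energy. In item~\eqref{it:cpt} of Assumption~\ref{ass:marg}, the measure $\mu_0$ may be singular.

We record some standard consequences. Along~\eqref{eq:ode} we have $|\frac{d}{dt}\log\Theta(x_t)|\le C(1+|u(t)|)$, so each $\Phi^u_t$ is a diffeomorphism of $\R^d$. Trajectories converge uniformly when their initial points converge and their controls converge weakly. Hence $c$ is lower semicontinuous, and it is attained when finite. The map $(x,u)\mapsto\Phi_1^u(x)$ is smooth, so $\cR$ is upper semicontinuous by the implicit function theorem.

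The function $\Theta$ also prevents explosion of the uncontrolled diffusion. We write $\mathrm R^{\epsilon,x}$ and $\E^{\epsilon,x}$ for its law and expectation when it starts from $x$. By H\"ormander's theorem~\cite{Hor}, $X_1$ has a smooth density $p_\epsilon(x,\cdot)$.

Fix a smooth $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. By \emph{truncation} we mean replacing each $g_i$, $0\le i\le m$, by $\chi(\Theta/R)g_i$. The truncated fields have compact support, and their divergences are bounded uniformly in $R$. The diffusion is unchanged until it leaves $\{\Theta\le R\}$.

\begin{proposition}\label{prop:bridge}
If $V_\epsilon<\infty$, then~\eqref{eq:SB} has a unique minimizer $\mathrm P^\epsilon$. There is a solution $(X^\epsilon,U^\epsilon)$ of~\eqref{eq:sde}, with $U^\epsilon$ adapted, such that $X^\epsilon\sim\mathrm P^\epsilon$ and $\E\,\En(U^\epsilon)=V_\epsilon$.
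\end{proposition}
\begin{proof}
Relative entropy is strictly convex and has compact sublevel sets, which gives the first claim. Realize the uncontrolled diffusion $X$ as a strong solution on the space of pairs $(X_0,W)$, and multiply the measure by $\frac{d\mathrm P^\epsilon}{d\mathrm R^{\epsilon,\mu_0}}(X)$. The new measure has relative entropy $V_\epsilon/\epsilon$, and $X_0$ keeps its law. By F\"ollmer's theorem~\cite{Fol,LeoG}, under the new measure $W$ is a Brownian motion plus $\epsilon^{-1/2}\int_0^\cdot U^\epsilon dt$, where $\E\,\En(U^\epsilon)=V_\epsilon$.
\end{proof}

The next lemma is the lower bound of Ben Arous and L\'eandre~\cite{BAL}. We include a proof because we need it locally uniformly.

\begin{lemma}\label{lem:lower}
Let $\cR(x,y)<b$. There are neighborhoods $O$ of $x$ and $O'$ of $y$ such that $p_\epsilon\ge e^{-b/\epsilon}$ on $O\times O'$ for all small $\epsilon$.
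\end{lemma}
\begin{proof}
Take a submersive $u$ from $x$ to $y$ and $\delta>0$ with $\En(u)+3\delta<b$. Choose $w_1,\dots,w_d\in\U$ and a small closed ball $B\subset\R^d$ about $0$ so that, with $u^\eta:=u+\sum_j\eta_jw_j$, the map $\eta\mapsto\Phi_1^{u^\eta}(x)$ is a diffeomorphism of $B$ onto its image and $\En(u^\eta)\le\En(u)+\delta$ on $B$. Choose $R$ so that all these trajectories lie in $\{\Theta<R\}$.

Let $X^\eta$ solve the truncated equation~\eqref{eq:sde} with $U=u^\eta$ and $X_0=x'$. Let $A_\eta$ be the event that it stays in $\{\Theta<R\}$. For Borel $\phi\ge0$, the Cameron--Martin formula gives
\[
\E^{\epsilon,x'}\phi(X_1)\ge\frac1{|B|}\,\E\int_B\mathbf 1_{A_\eta}\phi(X_1^\eta)\exp\Bigl(-\frac{\En(u^\eta)}\epsilon-\frac1{\sqrt\epsilon}\int_0^1u^\eta\cdot dW\Bigr)d\eta .
\]
As $(\epsilon,x')\to(0,x)$, the map $\eta\mapsto X^\eta$ converges in probability, in $C^1(B;\Omega)$, to $\eta\mapsto\Phi^{u^\eta}_\cdot(x)$. This follows from the moment estimates for equations with a parameter~\cite{Kun} and Sobolev embedding.

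So, for $(\epsilon,x')$ near $(0,x)$, the following hold together with probability at least $\frac12$. All the events $A_\eta$ occur, and $\sqrt\epsilon\,|\int u^\eta\cdot dW|\le\delta$ on $B$. The map $\eta\mapsto X^\eta_1$ has Jacobian at most a fixed constant, and it covers a fixed neighborhood $O'$ of $y$. The area formula now gives
\[
\E^{\epsilon,x'}\phi(X_1)\ge C^{-1}e^{-(\En(u)+2\delta)/\epsilon}\int_{O'}\phi\,dy'.
\]
For small $\epsilon$ we have $C^{-1}\ge e^{-\delta/\epsilon}$, and the claim follows.
\end{proof}

\section{Submersive Controls and the Transport Cost}\label{sec:sub}

Lemma~\ref{lem:lower} only gives access to $\cR$. In this section we pass from $\cR$ to $c$.

\begin{theorem}\label{thm:ae}
Let Assumptions~\ref{ass:growth} and~\ref{ass:horm} hold.
\begin{enumerate}[(i)]
\item For every bounded Borel function $\psi$ and every Lebesgue null set $\mathcal N$, there is a null set $\mathcal N'$ such that
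\begin{equation}\label{eq:transform}
\psi(y)-c(x,y)\le\sup_{y'\notin\mathcal N}\bigl\{\psi(y')-\cR(x,y')\bigr\}\qquad\text{for all }x\in\R^d,\ y\notin\mathcal N'.
\end{equation}
\item For every $x$, we have $c(x,y)=\cR(x,y)$ for almost every $y$. At each such pair, $c$ is continuous as a function with values in $[0,\infty]$.
\end{enumerate}
\end{theorem}

The null set in~(i) does not depend on $x$. This matters because an optimal coupling may be carried entirely by $\{c<\cR\}$; see Example~\ref{ex:engel}. Sard's property is not available here, since it can fail for smooth endpoint maps~\cite{LRT}. We use the following lemma instead.

\begin{lemma}\label{lem:shift}
Let $K$ be compact and $\delta>0$. There are diffeomorphisms $F_r$ of $\R^d$, converging to the identity in $C^1_{\mathrm{loc}}$ as $r\downarrow0$, such that
\[
\limsup_{r\downarrow0}\cR(x,F_r(y))\le c(x,y)+\delta\qquad\text{for all }x\in\R^d,\ y\in K.
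\]
\end{lemma}
\begin{proof}
Give the letter $0$ weight $2$ and the letters $1,\dots,m$ weight $1$, and let $|I|$ be the weight of a word $I$. Choose $n$ so that the brackets in Assumption~\ref{ass:horm} with $|I|\le n$ span $\R^d$ at each point of $K$.

Let $\mathbb A$ be the free associative algebra on $e_0,\dots,e_m$, modulo words of weight greater than $2n$. Let $\mathfrak h$ be the span of the corresponding brackets $e_{[I]}$, and set $H:=\exp\mathfrak h$. This is a normal subgroup of $\exp(\R e_0\oplus\mathfrak h)$. For a control $v$, let $S_t$ solve
\[
\dot S_t=S_t\Bigl(e_0+\sum_{i=1}^mv_i(t)e_i\Bigr),\qquad S_0=1,
\]
and put $S(v):=S_1$. Then $S$ is a smooth map from $\U$ to the coset $e^{e_0}H$.

\emph{Step 1: $S$ is a submersion at some $v$ with $\En(v)\le\delta$.} For a control $v$ on an interval $[0,T]$, set
\[
\mathcal R(v):=\operatorname{span}\{S_te_iS_t^{-1}:0\le t\le T,\ 1\le i\le m\}\subset\mathfrak h .
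\]
When $T=1$, the image of $DS(v)$ is $\mathcal R(v)S(v)$, by variation of constants.

Choose $T$ and $v$ for which $\dim\mathcal R(v)$ is maximal. Prolonging $v$ cannot enlarge $\mathcal R(v)$. Hence $S_T^{-1}\mathcal R(v)S_T$ contains $se_is^{-1}$ whenever $s=e^{t_1a_1}\cdots e^{t_ka_k}$, with $t_l\ge0$ and $a_l\in\{e_0,e_0+e_1,\dots,e_0+e_m\}$. Differentiating in the $t_l$ at $0$ shows that it contains every $e_{[I]}$. So $\mathcal R(v)=\mathfrak h$.

The automorphism $e_0\mapsto e_0/T$, $e_i\mapsto\beta e_i$ shows that the control $\beta Tv(T\,\cdot)$ on $[0,1]$ has the same property for every $\beta>0$. We take $\beta$ small and call this control $v$ from now on.

\emph{Step 2: definition of $F_r$.} For $w\in\U$, let $E_r^w$ be the time-one flow of $r^2g_0+r\sum_iw_i(t)g_i$. It is smooth jointly in $r$, $w$ and the initial point. Set
\[
F_r:=E_r^v\circ(E_r^0)^{-1}.
\]
Then $F_r\to\mathrm{id}$ in $C^1_{\mathrm{loc}}$.

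For $s=\sum_Is_Ie_{i_1}\cdots e_{i_k}\in\mathbb A$, define the differential operator $s^{(r)}:=\sum_Is_Ir^{|I|}g_{i_1}\cdots g_{i_k}$. Iterating the integral equation of the flow gives the Taylor expansion
\begin{equation}\label{eq:chen}
\phi(E_r^w(z))=\bigl(S(w)^{(r)}\phi\bigr)(z)+O(r^{2n+1})
\end{equation}
for smooth $\phi$. It is locally uniform in $(z,w)$ and can be differentiated in these variables. A composition of such flows and their inverses has the same expansion, with the product of the corresponding elements of $\mathbb A$ taken in chronological order.

\emph{Step 3: reaching $F_r(y)$ approximately.} We may assume $c(x,y)<\infty$. Let $u$ be a minimizing control from $x$ to $y\in K$, and put
\[
z_r:=\Phi^u_{1-r^2}(x),\qquad u_r(t):=r\,u(1-r^2+r^2t).
\]
Then $y=E_r^{u_r}(z_r)$ and $z_r\to y$. Moreover $\En(u_r)=\frac12\int_{1-r^2}^1|u|^2dt\to0$.

The element $S(u_r)S(0)^{-1}S(v)$ lies in $e^{e_0}H$ and tends to $S(v)$. By Step~1, it equals $S(v_r)$ for some controls $v_r\to v$. Since $F_r(y)=E_r^v\circ(E_r^0)^{-1}\circ E_r^{u_r}(z_r)$, the expansion~\eqref{eq:chen} yields
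\begin{equation}\label{eq:err}
|E_r^{v_r}(z_r)-F_r(y)|\le Cr^{2n+1}.
\end{equation}

\emph{Step 4: reaching it exactly.} Let $G_r(w):=E^w_r(z_r)$. For $|I|\le n$, Step~1 provides $w_I\in\U$, bounded uniformly in small $r$, with $DS(v_r)w_I=S(v_r)e_{[I]}$. Differentiating~\eqref{eq:chen} with $\phi=\mathrm{id}$ gives
\[
DG_r(v_r)w_I=r^{|I|}\bigl(g_{[I]}(z_r)+O(r)\bigr).
\]
Thus $DG_r(v_r)$ has a right inverse of norm at most $Cr^{-n}$. The second derivative of $G_r$ is bounded near $v$, uniformly in $r$. By the quantitative inverse function theorem, there are $c_1,c_2>0$ such that $G_r$ is a submersion on the ball of radius $c_1r^n$ about $v_r$, and the image of this ball contains the ball of radius $c_2r^{2n}$ about $G_r(v_r)$.

By~\eqref{eq:err}, for small $r$ we therefore have $F_r(y)=G_r(v_r')$, where $v_r'\to v$ and $DG_r(v_r')$ is onto. Follow $u$ until time $1-r^2$, and then use the control $r^{-1}v_r'((t-1+r^2)/r^2)$. The resulting control is submersive at $x$ and ends at $F_r(y)$. Its energy is at most $\En(u)+\En(v_r')$, which tends to $\En(u)+\En(v)$.
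\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
Let $j\ge1$, and apply Lemma~\ref{lem:shift} with $K=\{|y|\le j\}$ and $\delta=1/j$. Since $F_r\to\mathrm{id}$ in $C^1_{\mathrm{loc}}$, we have $\psi\circ F_r\to\psi$ in $L^1(K)$. So there is a sequence $r_k\to0$ along which $\psi(F_{r_k}(y))\to\psi(y)$ for almost every $y\in K$. For almost every $y$, we also have $F_{r_k}(y)\notin\mathcal N$ for all $k$.

Neither exceptional set depends on $x$. Outside them, taking $y'=F_{r_k}(y)$ gives~\eqref{eq:transform} up to an error $1/j$. The union of the exceptional sets over $j$ is the required $\mathcal N'$.

For~(ii), fix $x$ and apply~(i) with $\psi=\min\{\cR(x,\cdot),M\}$. The right side of~\eqref{eq:transform} is nonpositive, so $\min\{\cR(x,\cdot),M\}\le c(x,\cdot)$ almost everywhere. Let $M\to\infty$ along the integers. Continuity follows because $c$ is lower semicontinuous, $\cR$ is upper semicontinuous, and $c\le\cR$.
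\end{proof}

\section{Convex Dual Formulation}\label{sec:dual}

For a bounded Borel function $\psi$, define
\[
T_\epsilon\psi(x):=\epsilon\log\E^{\epsilon,x}e^{\psi(X_1)/\epsilon},\qquad J_\epsilon(\psi):=\int\psi\,d\mu_f-\int T_\epsilon\psi\,d\mu_0,
\]
and $D_{\epsilon,\psi}(x,y):=\psi(y)-T_\epsilon\psi(x)$. Then $J_\epsilon(\psi)=\int D_{\epsilon,\psi}\,d\gamma$ for every $\gamma\in\Pi(\mu_0,\mu_f)$. The following duality is classical; see~\cite{MT}.

\begin{proposition}\label{prop:dual}
We have $V_\epsilon=\sup\{J_\epsilon(\psi):\psi\in C_c^\infty(\R^d)\}$.
\end{proposition}
\begin{proof}
As a function of the final marginal, $V_\epsilon$ is convex and has compact sublevel sets. By the Gibbs variational principle, applied for each starting point, its Legendre transform on $C_b(\R^d)$ is $\psi\mapsto\int T_\epsilon\psi\,d\mu_0$. The Fenchel--Moreau theorem gives the formula with $\psi\in C_b(\R^d)$. Bounded pointwise approximation reduces it to $C_c^\infty(\R^d)$.
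\end{proof}

The next estimate controls the potentials at noise level $\epsilon$ by the diffusion at a fixed level $\sigma$. Its constants do not depend on $\psi$, and they do not deteriorate as $\epsilon\downarrow0$.

\begin{lemma}\label{lem:davies}
Let Assumption~\ref{ass:growth} hold, and let $\sigma,\bar\epsilon>0$. There are $\kappa,C>0$ such that
\begin{equation}\label{eq:davies}
\int_{\R^d}a(x)\,\E^{\sigma,x}\bigl[e^{\kappa D_{\epsilon,\psi}(x,X_1)}\,b(X_1)\bigr]dx\le C\|a\|_{L^2}\|b\|_{L^2}
\end{equation}
for all $\epsilon\le\bar\epsilon$, all $\psi\in C_c^\infty(\R^d)$, and all nonnegative Borel functions $a,b\in L^2(\R^d)$.
\end{lemma}
\begin{proof}
Set $\kappa:=\sigma/(2\sigma^2+4\bar\epsilon^2)$. Suppose first that the fields are truncated and that $b\in C_c^\infty(\R^d)$. Define
\[
\lambda(t,x):=\epsilon\log\E^{\epsilon,x}e^{\psi(X_{1-t})/\epsilon},\qquad h(t,x):=e^{-\kappa\lambda(t,x)}\,\E^{\sigma,x}\bigl[(e^{\kappa\psi}b)(X_{1-t})\bigr].
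\]
These functions are smooth and compactly supported in $[0,1]\times\R^d$. We have $h(1,\cdot)=b$, and $h(0,x)$ is the expectation in~\eqref{eq:davies}.

All sums below run over $1\le i\le m$. The backward Kolmogorov equations give
\[
\partial_t\lambda+g_0\lambda=-\tfrac12\sum_i\bigl(\epsilon g_i^2\lambda+(g_i\lambda)^2\bigr)
\]
and
\[
\partial_th+g_0h=\tfrac12\sum_i\Bigl(\kappa(\epsilon-\sigma)h\,g_i^2\lambda+\kappa(1-\sigma\kappa)h(g_i\lambda)^2-\sigma g_i^2h-2\sigma\kappa\,(g_i\lambda)(g_ih)\Bigr).
\]
Put $k_i:=g_ih$ and $l_i:=h\,g_i\lambda$. Multiplying by $2h$ and integrating by parts, we obtain
\begin{multline*}
\frac d{dt}\int h^2=\int h^2\operatorname{div}g_0+\sum_i\int\Bigl(\sigma k_i^2-2\kappa\epsilon\,k_il_i+\kappa(1-\sigma\kappa)l_i^2\Bigr)\\
+\sum_i\int h\,(\operatorname{div}g_i)\bigl(\sigma k_i+\kappa(\sigma-\epsilon)l_i\bigr).
\end{multline*}
Since $2\kappa\epsilon|k_il_i|\le\frac\sigma2k_i^2+\frac{2\kappa^2\epsilon^2}{\sigma}l_i^2$, our choice of $\kappa$ makes the quadratic form in the first sum at least $\frac\sigma2k_i^2+\frac\kappa2l_i^2$. This absorbs the last sum up to a multiple of $\int h^2$. Hence $\frac d{dt}\int h^2\ge-C\int h^2$, where $C$ depends only on $\sigma$, $\bar\epsilon$ and the bounds on the divergences. It follows that $\|h(0,\cdot)\|_{L^2}\le C\|b\|_{L^2}$.

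As the truncation is removed, $h(0,\cdot)$ converges pointwise, and Fatou's lemma preserves the bound. Finally, for fixed $a$, the left side of~\eqref{eq:davies} is the integral of $b$ against a measure. The bound for $b\in C_c^\infty(\R^d)$ shows that this measure has a density of $L^2$ norm at most $C\|a\|_{L^2}$. So~\eqref{eq:davies} holds for Borel $b$.
\end{proof}

\begin{proposition}\label{prop:UI}
Under item~\eqref{it:ent} of Assumption~\ref{ass:marg}, suppose that $V_\sigma<\infty$ for some $\sigma>0$, and let $\bar\epsilon>0$ be arbitrary. Under item~\eqref{it:cpt}, let $\bar\epsilon>0$ be small enough. Then there are a coupling $\gamma_*\in\Pi(\mu_0,\mu_f)$ with $\gamma_*\ll\mu_0\otimes\mu_f$, and a finite nondecreasing function $\omega$ with $\omega(0+)=0$, such that
\begin{equation}\label{eq:UI}
\int_AD_{\epsilon,\psi}^+\,d\gamma_*\le\omega(\gamma_*(A))
\end{equation}
for all $\epsilon\le\bar\epsilon$, all $\psi\in C_c^\infty(\R^d)$ and all Borel sets $A$. In particular, $V_\epsilon\le\omega(1)$ for $\epsilon\le\bar\epsilon$.
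\end{proposition}
\begin{proof}
Write $D=D_{\epsilon,\psi}$. By the Cauchy--Schwarz inequality, it is enough to show that
\begin{equation}\label{eq:LZ}
D^+\le L+C\sqrt Z\quad\gamma_*\text{-a.e.},\qquad\int Z\,d\gamma_*\le C,
\end{equation}
where $L\in L^1(\gamma_*)$ and $C$ do not depend on $\epsilon$ or $\psi$. We use the inequality $\log Z\le2\sqrt Z$.

Under item~\eqref{it:ent}, let $\gamma_*$ be the law of $(X_0,X_1)$ under $\mathrm P^\sigma$. It has a density $q$ with respect to $\rho_0(x)p_\sigma(x,y)\,dx\,dy$, and $\log q\in L^1(\gamma_*)$. Since $\gamma_*$ is carried by $\{\rho_0(x)\rho_f(y)>0\}$, we get $\gamma_*\ll\mu_0\otimes\mu_f$. Set
\[
Z:=\frac{e^{\kappa D}}{q}\sqrt{\frac{\rho_f(y)}{\rho_0(x)}}.
\]
Lemma~\ref{lem:davies} with $a=\sqrt{\rho_0}$ and $b=\sqrt{\rho_f}$ gives $\int Z\,d\gamma_*\le C$. Moreover,
\[
\kappa D=\log Z+\log q+\tfrac12\log\rho_0(x)-\tfrac12\log\rho_f(y),
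\]
and the last three terms are in $L^1(\gamma_*)$. This proves~\eqref{eq:LZ}.

Under item~\eqref{it:cpt}, take $\gamma_*=\mu_0\otimes\mu_f$. By Lemma~\ref{lem:lower} and compactness, there are $b<\infty$ and $\bar\epsilon\le1$ such that $p_\epsilon\ge e^{-b/\epsilon}$ on $K_0\times K_f$ for $\epsilon\le\bar\epsilon$. Since $\int e^{D(x,y)/\epsilon}p_\epsilon(x,y)\,dy=1$, the function $Z:=e^{(D-b)/\epsilon}/\rho_f(y)$ satisfies $\int Z\,d\gamma_*\le1$. Now $D=b+\epsilon\log\rho_f(y)+\epsilon\log Z$ gives~\eqref{eq:LZ}.

The bound on $V_\epsilon$ follows from Proposition~\ref{prop:dual}.
\end{proof}

Estimate~\eqref{eq:UI} does not bound $\psi$, even up to a constant. Without controllability, the marginals can split into pieces that exchange no mass, and the values of $\psi$ on different pieces can be arbitrarily far apart. The next lemma removes the gaps between these values.

\begin{lemma}\label{lem:compress}
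In the setting of Proposition~\ref{prop:UI}, for each $\eta>0$ there is $M<\infty$ with the following property. If $\epsilon\le\bar\epsilon$, $\psi\in C_c^\infty(\R^d)$ and $J_\epsilon(\psi)\ge0$, then there is a continuous function $\tilde\psi:\R^d\to[0,M]$ such that
\[
J_\epsilon(\psi)\le J_\epsilon(\tilde\psi)+\epsilon\log2+\omega(2\eta).
\]
\end{lemma}
\begin{proof}
Write $\varphi=T_\epsilon\psi$ and $D=D_{\epsilon,\psi}$. From $\int D\,d\gamma_*\ge0$ and~\eqref{eq:UI} we get $\int|D|\,d\gamma_*\le2\omega(1)$. So there is $\ell>0$, independent of $\epsilon$ and $\psi$, with $\gamma_*(|D|>\ell)\le\eta$. By absolute continuity, there is $\delta>0$ such that $(\mu_0\otimes\mu_f)(A)\le\delta$ implies $\gamma_*(A)\le\eta$.

Call an interval $I_j:=[j\ell,(j+1)\ell)$, $j\in\mathbb Z$, \emph{heavy} if $\mu_f(\psi\in I_j)\ge\delta/3$. There are at most $3/\delta$ heavy intervals. Let $\Sigma$ be the union of these intervals and their neighbors, and define
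\[
\theta(t):=|\Sigma\cap(-\infty,t]|,\qquad\tilde\psi:=\theta\circ\psi.
\]
The function $\theta$ is nondecreasing and $1$-Lipschitz, with values in $[0,M]$ for $M:=9\ell/\delta$.

Let $A$ be the set of $(x,y)$ such that $|D(x,y)|\le\ell$ and $\psi(y)$ lies in no heavy interval. For fixed $x$, the first condition confines $\psi(y)$ to three intervals. So each section of $A$ has $\mu_f$-measure at most $\delta$, and $\gamma_*(A)\le\eta$.

Put $\tilde D(x,y):=\theta(\psi(y))-\theta(\varphi(x))$. Outside $A\cup\{|D|>\ell\}$, the segment from $\varphi(x)$ to $\psi(y)$ lies in $\Sigma$, and so $\tilde D=D$. At every point, $\tilde D$ lies between $0$ and $D$, and so $D-\tilde D\le D^+$. By~\eqref{eq:UI},
\[
J_\epsilon(\psi)\le\int\tilde\psi\,d\mu_f-\int\theta\circ\varphi\,d\mu_0+\omega(2\eta).
\]
Finally, $\theta(s)\le\theta(t)+(s-t)^+$ implies $e^{\theta(s)/\epsilon}\le e^{\theta(t)/\epsilon}(1+e^{(s-t)/\epsilon})$. Take $s=\psi(X_1)$ and $t=\varphi(x)$, and apply $\E^{\epsilon,x}$. This gives $T_\epsilon\tilde\psi\le\theta\circ\varphi+\epsilon\log2$, and the lemma follows.
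\end{proof}

\section{From Schr\"odinger Bridge to Optimal Transport}\label{sec:limit}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:marg}--\ref{ass:horm} hold.
\begin{enumerate}[(i)]
\item Under item~\eqref{it:ent} of Assumption~\ref{ass:marg}, either $V_\epsilon=\infty$ for all $\epsilon>0$, or $V_\epsilon<\infty$ for all $\epsilon>0$. Under item~\eqref{it:cpt}, $V_\epsilon<\infty$ for all small $\epsilon$.
\item Unless $V_\epsilon=\infty$ for all $\epsilon>0$, we have $\lim_{\epsilon\downarrow0}V_\epsilon=V_0<\infty$.
\item In that case, every sequence $\epsilon_n\downarrow0$ has a subsequence along which the pairs $(X^{\epsilon},U^{\epsilon})$ of Proposition~\ref{prop:bridge} can be realized on one probability space so that
\[
\sup_{0\le t\le1}|X^{\epsilon}_t-X^*_t|\to0\ \text{ a.s.},\qquad\E\int_0^1|U^{\epsilon}-U^*|^2dt\to0.
\]
The limit satisfies $X^*_t=\Phi^{U^*}_t(X^*_0)$ and $\En(U^*)=c(X_0^*,X_1^*)$ almost surely, and the law of $(X_0^*,X_1^*)$ is a minimizer of~\eqref{eq:OT}.
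\end{enumerate}
\end{theorem}

Part~(iii) implies weak convergence of the space-time measures and momenta used in~\cite{AEG}, since these act on a test function $\phi$ by $\E\int_0^1\phi(t,X^\epsilon_t)\,dt$ and $\E\int_0^1\phi(t,X_t^\epsilon)U^\epsilon(t)\,dt$. The remaining ingredient of the proof is the case of bounded potentials.

\begin{proposition}\label{prop:bounded}
Let Assumptions~\ref{ass:growth} and~\ref{ass:horm} hold, and let $\mu_f$ be absolutely continuous. If $\epsilon_n\downarrow0$ and the Borel functions $\psi_n$ are uniformly bounded, then $\limsup_nJ_{\epsilon_n}(\psi_n)\le V_0$.
\end{proposition}
\begin{proof}
Pass to a subsequence along which the limit superior is attained and $\psi_n$ converges weak$^*$ in $L^\infty(\R^d)$ to a bounded Borel function $\psi$. Let $\mathcal N$ be the complement of the set of Lebesgue points of $\psi$. Put $\varphi:=\liminf_nT_{\epsilon_n}\psi_n$, which is bounded.

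Let $x\in\R^d$, $y'\notin\mathcal N$ and $b>\cR(x,y')$. If $B$ is a small ball about $y'$, then Lemma~\ref{lem:lower} and Jensen's inequality give, for large $n$,
\[
T_{\epsilon_n}\psi_n(x)\ge-b+\epsilon_n\log|B|+\frac1{|B|}\int_B\psi_n\,dy.
\]
Let $n\to\infty$, then shrink $B$, and then let $b\downarrow\cR(x,y')$. We obtain $\varphi(x)\ge\psi(y')-\cR(x,y')$.

By Theorem~\ref{thm:ae}(i), there is a null set $\mathcal N'$ such that
\[
\psi(y)-\varphi(x)\le c(x,y)\qquad\text{for all }x\in\R^d,\ y\notin\mathcal N'.
\]
Since $\mu_f(\mathcal N')=0$, this inequality holds $\gamma$-almost everywhere for every coupling $\gamma$. Weak$^*$ convergence and Fatou's lemma now give
\[
\limsup_nJ_{\epsilon_n}(\psi_n)\le\int\psi\,d\mu_f-\int\varphi\,d\mu_0\le V_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~(i) follows from Proposition~\ref{prop:UI}. Suppose now that $V_\epsilon$ is not identically infinite. The same proposition shows that $V_\epsilon$ stays bounded as $\epsilon\downarrow0$. Fix a sequence $\epsilon_n\downarrow0$.

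\emph{Step 1: the upper bound.} By Proposition~\ref{prop:dual} and $J_\epsilon(0)=0$, there are $\psi_n\in C_c^\infty(\R^d)$ with $J_{\epsilon_n}(\psi_n)\ge\max\{0,V_{\epsilon_n}-1/n\}$. Given $\eta>0$, Lemma~\ref{lem:compress} replaces them by uniformly bounded functions $\tilde\psi_n$. Proposition~\ref{prop:bounded} then gives $\limsup_nV_{\epsilon_n}\le V_0+\omega(2\eta)$. Letting $\eta\downarrow0$, we get
\begin{equation}\label{eq:limsup}
\limsup_nV_{\epsilon_n}\le V_0.
\end{equation}

\emph{Step 2: removing the noise.} The rest of the proof follows the weak convergence method of~\cite{BD}. Let $Y^\epsilon_t:=\Phi_t^{U^\epsilon}(X_0^\epsilon)$ be the noiseless trajectory driven by the control of the bridge. We claim that $X^\epsilon-Y^\epsilon\to0$ in $\Omega$, in probability.

Since $X^\epsilon_0\sim\mu_0$ and $\E\,\En(U^\epsilon)$ is bounded, there is an event of probability arbitrarily close to one on which $X_0^\epsilon$ and $\En(U^\epsilon)$ are bounded independently of $\epsilon$. On this event, $Y^\epsilon$ stays in a fixed ball $\{|x|\le R\}$. Stop $X^\epsilon$ when it leaves $\{|x|\le R+1\}$. Up to that time, the It\^o integral and the It\^o correction in~\eqref{eq:sde} have supremum of order $\sqrt\epsilon$ in $L^2$. On our event, Gronwall's inequality bounds $|X^\epsilon-Y^\epsilon|$ by a constant times this supremum. When the bound is less than one, $X^\epsilon$ is not stopped before time one. This proves the claim.

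\emph{Step 3: passing to the limit.} Bounded subsets of $\U$ are relatively compact in $H^{-1}:=H^{-1}((0,1);\R^m)$. So the variables
\[
\bigl(X_0^\epsilon,\ U^\epsilon,\ \En(U^\epsilon),\ X^\epsilon-Y^\epsilon\bigr),\qquad\epsilon=\epsilon_n,
\]
are tight in $\R^d\times H^{-1}\times\R\times\Omega$. By Skorokhod's theorem, we may assume that they converge almost surely along a subsequence. Then $X_0^\epsilon\to X_0^*$, and $U^\epsilon\to U^*$ weakly in $\U$, almost surely. Hence $Y^\epsilon$ and $X^\epsilon$ converge uniformly to $X^*:=\Phi^{U^*}_\cdot(X_0^*)$. In particular, $X_0^*\sim\mu_0$ and $X_1^*\sim\mu_f$. Along the subsequence, Fatou's lemma gives
\[
V_0\le\E\,c(X_0^*,X_1^*)\le\E\,\En(U^*)\le\liminf\E\,\En(U^\epsilon)=\liminf V_\epsilon<\infty.
\]
By~\eqref{eq:limsup}, all the non-strict inequalities here are equalities. Since the sequence $\epsilon_n$ was arbitrary, this proves~(ii) and the optimality statements in~(iii).

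Finally, $U^\epsilon$ converges weakly to $U^*$ in the space of square-integrable $\U$-valued random variables, and the norms converge. So the convergence is strong.
\end{proof}

\section{Examples}\label{sec:ex}

The first example shows why Theorem~\ref{thm:main} cannot be obtained by replacing $-\epsilon\log p_\epsilon$ with $c$ along an optimal coupling.

\begin{example}\label{ex:engel}
Consider $\dot x_1=u$, $\dot x_2=x_1$, $\dot x_3=x_1^2$. Assumption~\ref{ass:growth} holds with $\Theta=1+x_1^4+x_2^2+x_3^2$, and so does Assumption~\ref{ass:horm}. Let $\mu_0$ be the standard Gaussian law, let $\rho_t$ be the density of $(\Phi^0_t)_\#\mu_0$, and let $\mu_f=\rho_1\,dx$. Then $V_0=0$, and the only optimal coupling is carried by the graph of $\Phi_1^0$.

Every path of the diffusion from $x$ to $y$ satisfies $y_3-x_3\ge(y_2-x_2)^2$, by the Cauchy--Schwarz inequality. Equality holds at $y=\Phi_1^0(x)$. By continuity, $p_\epsilon(x,\Phi_1^0(x))=0$ for all $x$ and $\epsilon$. Thus $c=0$ and $-\epsilon\log p_\epsilon=\cR=\infty$ on the whole support of the optimal coupling.

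The bridges nevertheless exist. The polynomial feedback $\frac\epsilon2\partial_1\log\rho_t$ cancels the diffusion term in the Fokker--Planck equation and has finite energy. By the superposition principle~\cite{Tre} and Girsanov's theorem, it yields an admissible law of finite entropy.
\end{example}

In the next two examples $m=1$ and $g_1=\partial_1$, so $x_1$ is a Brownian motion with variance parameter $\epsilon$ under $\mathrm R^{\epsilon,x}$. Set $Q:=\int_0^1x_1(t)^2dt$. The Cameron--Martin formula for this functional~\cite[Chapter~XI]{RY} gives $\E^{\epsilon,x}e^{-k^2Q/(2\epsilon)}\le(\cosh k)^{-1/2}$ for $k>0$. Taking $k=\epsilon/(2\beta)$, we get $\mathrm R^{\epsilon,x}(Q\le\beta)\le\sqrt2\,e^{-\epsilon/(8\beta)}$. The entropy inequality then gives, for every law $\mathrm P^x$ of paths starting from $x$,
\begin{equation}\label{eq:smallball}
\KL(\mathrm P^x\|\mathrm R^{\epsilon,x})\ge\frac{\epsilon}{8\beta}\,\mathrm P^x(Q\le\beta)-2.
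\end{equation}

The first alternative in Theorem~\ref{thm:main}(i) can occur with $V_0=0$, even for bounded densities with compact support.

\begin{example}\label{ex:none}
Consider $\dot x_1=u$, $\dot x_2=x_1^2$, which satisfies Assumptions~\ref{ass:growth} and~\ref{ass:horm}. Let $\mu_0$ be uniform on the union of the rectangles
\[
A_j:=[-2^{-j},2^{-j}]\times[2^{-j},\tfrac54\,2^{-j}],\qquad j\ge2,
\]
and let $\mu_f=(\Phi_1^0)_\#\mu_0$. Then $V_0=0$, and $\Phi_1^0(A_j)$ lies in $\{2^{-j}\le x_2<2^{-j+1}\}$.

Let $\mathrm P\ll\mathrm R^{\epsilon,\mu_0}$ have these marginals. The coordinate $x_2$ is nondecreasing along paths, and both marginals give the same mass to each set $\{x_2\ge2^{-j}\}$. So paths from $A_j$ end in $\Phi_1^0(A_j)$. Comparing the means of $x_2$ at the two ends gives $\E_{\mathrm P}[Q\mid X_0\in A_j]\le4^{-j}$. By Markov's inequality and~\eqref{eq:smallball} with $\beta=2\cdot4^{-j}$,
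\[
\KL(\mathrm P\|\mathrm R^{\epsilon,\mu_0})\ge\frac\epsilon{32}\sum_{j\ge2}4^j\mu_0(A_j)-2=\infty,
\]
because $\mu_0(A_j)$ is proportional to $4^{-j}$. Hence $V_\epsilon=\infty$ for all $\epsilon$.
\end{example}

The last example shows that Assumption~\ref{ass:horm} cannot be removed from Theorem~\ref{thm:main}(ii).

\begin{example}\label{ex:gap}
Fix an irrational number $\alpha$. On $\R\times\mathbb C^2\cong\R^5$, consider
\[
\dot x_1=u,\qquad\dot z_1=2\pi i\,x_1^2z_1,\qquad\dot z_2=2\pi i\,\alpha x_1^2z_2.
\]
Assumption~\ref{ass:growth} holds with $\Theta=1+x_1^2+|z|^2$. Write $z_1=R_1e^{2\pi is}$ and $z_2=R_2e^{2\pi i(\vartheta+\alpha s)}$, with $\vartheta\in\R/\mathbb Z$. Along paths, $R_1$, $R_2$ and $\vartheta$ are constant, and $\dot s=x_1^2$. The coordinates $(s+1,\vartheta)$ and $(s,\vartheta+\alpha)$ describe the same point. We call the value of $\vartheta$ for which $s\in[0,1)$ the \emph{label} of the point.

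Under $\mu_0$, let $(R_1,R_2,\vartheta)$ be uniform on $[1,2]^2\times(0,1)$. Given these, let $(x_1,s)$ be uniform on
\[
A_\vartheta:=[-\ell,\ell]\times[0,\ell^2],\qquad\ell:=\sqrt\vartheta/4.
\]
Let $\mu_f=(\Phi_1^0)_\#\mu_0$. Given the label, $\mu_f$ is uniform on a sheared copy $A'_\vartheta$ of $A_\vartheta$, contained in $\{0\le s\le\vartheta/8\}$. Both marginals have compact support and finite entropy, since $\log\ell$ is integrable. We claim that
\[
V_0=0\qquad\text{and}\qquad\tfrac14\le\liminf_{\epsilon\downarrow0}V_\epsilon\le\limsup_{\epsilon\downarrow0}V_\epsilon<\infty.
\]
The first equality holds by construction.

For the upper bound, note that $(x_1,s)$ follows the planar system of Example~\ref{ex:none}. In that system, any two points with strictly increasing $s$ are joined by a control, and every control with $x_1\not\equiv0$ is submersive. By Lemma~\ref{lem:lower} and compactness, there is $b$ such that, for small $\epsilon$, the planar transition density is at least $e^{-b/\epsilon}$ from $[-\frac14,\frac14]\times[0,\frac1{16}]$ to $[-\frac14,\frac14]\times[1,\frac98]$. Send each point of $A_\vartheta$ by planar bridges to a uniform point of $A'_{\vartheta+\alpha}+(0,1)$. The resulting law has the required marginals, and its cost is at most $b+C\epsilon$.

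For the lower bound, consider $\mathrm P^\epsilon$. Let $k\ge0$ be the integer part of $s(0)+Q$, where $s(0)\in[0,\frac1{16}]$. A path with initial label $\vartheta$ has final label $\vartheta+k\alpha$. We show that $\E k\ge1$. Suppose instead that $\E k<1$. Write $\mathrm P_\vartheta$ for $\mathrm P^\epsilon$ conditioned on the initial label, and define the flux
\[
\mathcal F(\vartheta):=\sum_{j\ge0}\mathrm P_{\vartheta-j\alpha}(k>j).
\]
Its integral is $\E k$. For almost every $\vartheta$,
\[
\mathcal F(\vartheta)-\mathcal F(\vartheta-\alpha)=1-\sum_{j\ge0}\mathrm P_{\vartheta-j\alpha}(k=j)=0,
\]
because the last sum is the density of the final label, which is uniform. Rotation by $\alpha$ is ergodic, so $\mathcal F=\E k$ almost everywhere. Therefore $\mathrm P_\vartheta(k=0)\ge1-\E k$. On $\{k=0\}$ we have $Q\le\vartheta/8$. By~\eqref{eq:smallball},
\[
\KL(\mathrm P^\epsilon\|\mathrm R^{\epsilon,\mu_0})\ge(1-\E k)\int_0^1\frac\epsilon\vartheta\,d\vartheta-2=\infty,
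\]
which is a contradiction.

Thus $\E Q\ge\E k-\frac1{16}\ge\frac{15}{16}$. On the other hand, $x_1(t)=x_1(0)+\int_0^tU^\epsilon\,dt'+\sqrt\epsilon\,W_t$ by Proposition~\ref{prop:bridge}, whose proof does not use Assumption~\ref{ass:horm}. Hence
\[
\sqrt{15/16}\le(\E Q)^{1/2}\le\tfrac14+\sqrt{2V_\epsilon}+\sqrt\epsilon,
\]
and $\liminf_{\epsilon\downarrow0}V_\epsilon\ge\frac14$.
\end{example}

\end{document}
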